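\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pto}{\overset{\mathrm p}{\to}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Sharp signal thresholds and exact regions for high dimensional discriminant rules based on $f$-modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes shrinkage of the mean difference is a common way to build a linear discriminant rule from $p$ features and few observations. Kim, Park and Park stated a sufficient condition for the kernel ($f$-modeling) rule to have vanishing error when $p^a$ features have a common mean difference $p^b$. We treat arbitrary mean differences. Their strength is measured by one number $S$, the root mean square length of the oracle posterior mean vector. We construct a rule whose error vanishes whenever $S\gg(\log p)^{1/2}$. A second rule attains the best error exponent among permutation equivariant linear rules, including the constant, whenever $S\gg(\log p)^{3/4}$. Matching lower bounds show that neither condition can be weakened. In the $(a,b)$ plane we find the exact region of the usual kernel rule, which is smaller than previously claimed. Multiplying its estimated score by $1+h^2$, where $h$ is the bandwidth, enlarges the region to $\{b>0\}\cup\{a+b>1/2\}$, the largest possible.

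\noindent{\bf Keywords}: High dimensional discriminant analysis; Nonparametric empirical Bayes; Compound decision; Adaptation; Relative Fisher information
\end{abstract}

\section{Introduction}

Two normal populations often have to be told apart from many features and few observations. Even with a known covariance matrix, Fisher's rule with sample means may then do no better than guessing, because the noise of all the coordinates accumulates \cite{fan}. Empirical Bayes methods reduce this noise without assuming sparsity. In Efron's terms \cite{efron}, they estimate either the marginal density of the coordinates ($f$-modeling) or the distribution of their means ($g$-modeling). Greenshtein and Park \cite{gp} took the first route with the kernel estimator of Brown and Greenshtein \cite{bg}; we call this the NPEB rule. Rules based on the nonparametric maximum likelihood estimator (NPMLE) take the second route \cite{dz,pbp}.

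Kim, Park and Park \cite{kpp} compared these rules when $[p^a]$ coordinates of the mean difference equal $p^b$ and the rest vanish. Their criterion is that the separation $V$ of the two populations along the estimated direction diverges. Their Theorem~1 asserts this for the NPEB rule on a union of three regions of $(a,b)$. It does not address general mean vectors, the size of $V$, or the limits of what a rule can do.

This paper settles these three questions. First, for an arbitrary mean difference we identify the best attainable separation $S$. We find exactly how large $S$ must be for a data-driven rule to guarantee $V\to\infty$, and exactly how large it must be to guarantee $V/S\to1$. The two thresholds are different: $(\log p)^{1/2}$ and $(\log p)^{3/4}$. No sparsity, boundedness or sign condition is imposed. Second, we compute the exact regions in the $(a,b)$ plane. The computation shows that Theorem~1 of \cite{kpp} is not correct as stated. A corrected kernel rule covers every point claimed there for NPEB that any equivariant rule can cover, as well as a further region with $b\le-1/4$.

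Several earlier results are close to ours. Ingster, Pouet and Tsybakov \cite{ipt} and Donoho and Jin \cite{dj} found classification boundaries for signals of one common size. The line $a+b=1/2$ already appears in \cite{ipt}, so the new point about this line is which kernel rule reaches it. Ouyang and Liang \cite{ol} bounded the error of empirical Bayes classifiers for sparse mean differences that can be estimated accurately. In our setting the estimated direction may be almost orthogonal to the true one and still classify well. For the same reason, ratio optimality under squared error \cite{bg,jz} does not settle the problem: $S^2$ is the oracle's gain in risk over the zero estimator, and it can be a vanishing fraction of that risk.

Coordinatewise and permutation equivariant oracles are compared for estimation in \cite{gr,hnw,hnsw,lh}. From \cite{hnsw,lh} we borrow the plan of bounding the entropy of a permutation mixture and then varying the noise level. We need, and prove, a version that controls every data-dependent direction and depends on the means only through $S$.

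Section \ref{sec:rules} defines the rules, Section \ref{sec:results} states the results, and Section \ref{sec:end} discusses their scope. All proofs are in the appendices.

\section{Construction of discriminant rules}\label{sec:rules}

We observe $n_g$ independent vectors from $N_p(\mu_g,\Sigma)$, $g=1,2$, and put $n=n_1+n_2$. As in the theory of \cite{kpp}, $\Sigma$ is known, $n_1$ and $n_2$ are fixed, and $p\to\infty$. Let $\bar z_1,\bar z_2$ be the group means after multiplication by $\Sigma^{-1/2}$, and let $a_n=(1/n_1+1/n_2)^{-1/2}$. Then
\[
Y=a_n(\bar z_1-\bar z_2)=\theta+Z,\qquad \theta=a_n\Sigma^{-1/2}(\mu_1-\mu_2),\qquad Z\sim N_p(0,I_p).
\]
A \emph{rule} is a Borel map $Y\mapsto\hat\theta\in\R^p$. It assigns a decorrelated observation $z^{new}$ to group~1 when $\hat\theta^\top(z^{new}-\bar z)>0$, where $\bar z=(n_1\bar z_1+n_2\bar z_2)/n$. Its \emph{separation} is
\[
V=V(\hat\theta)=\theta^\top u,\qquad u=\hat\theta/\|\hat\theta\|,
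\]
with $u=0$ and a random assignment if $\hat\theta=0$. Up to the factor $a_n$, this is the quantity $V$ of \cite{kpp}. Since $\bar z$ is independent of $Y$, the two error probabilities given $Y$ are
\begin{equation}\label{error}
\Phi\Big(-V\sqrt{\tfrac{n_2}{n_1(n+1)}}\Big)\qquad\text{and}\qquad\Phi\Big(-V\sqrt{\tfrac{n_1}{n_2(n+1)}}\Big).
\end{equation}
So the error vanishes if and only if $V\pto\infty$.

A rule is \emph{equivariant} if it commutes with permutations of the coordinates. The sample mean (SM), thresholding, NPEB and NPMLE rules are equivariant, as are all the rules below. We write $\phi$ and $\Phi=1-\bar\Phi$ for the standard normal density and distribution function, and
\[
\tau=\sqrt{2\log p}.
\]
Scalar functions act on vectors coordinatewise.

\subsection{Strength of the mean vector}

Define
\begin{equation}\label{S}
F(y)=\sum_{i=1}^p\phi(y-\theta_i),\qquad
\delta(y)=\frac{\sum_i\theta_i\phi(y-\theta_i)}{F(y)}=y+\frac{F'(y)}{F(y)},\qquad
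S(\theta)^2=\int\delta^2F .
\end{equation}
Thus $\delta$ is the posterior mean when the prior is the empirical distribution of the $\theta_i$, and $S^2=E\|\delta(Y)\|^2$. Equivalently, $S^2/p$ is the Fisher information of $F/p$ relative to $\phi$. By the Cauchy--Schwarz inequality,
\[
S\ge \frac{|E\,\theta^\top\chi(Y)|}{(E\|\chi(Y)\|^2)^{1/2}}
\]
for every scalar function $\chi$ for which the ratio is defined. In particular, $S\ge|\sum_i\theta_i|/\sqrt p$ and $S\ge\|\theta\|^2/(p+\|\theta\|^2)^{1/2}$.

\subsection{Estimation of mean vector}

For a bandwidth $h$, the kernel estimate of $F'/F$ at $Y_i$ is
\[
\hat\ell_{h,i}=\frac{\sum_{j=1}^p(Y_j-Y_i)\,\phi\{(Y_j-Y_i)/h\}}{h^2\sum_{j=1}^p\phi\{(Y_j-Y_i)/h\}} .
\]
The NPEB rule of \cite{gp,kpp} is $\hat\theta^{EB}=Y+\hat\ell_h$ with $h=1/\sqrt{\log p}$. The \emph{corrected} estimator is
\[
\tilde\theta_h=Y+(1+h^2)\hat\ell_h .
\]
It is due to Brown and Greenshtein, who used it in their simulations \cite[Section 4]{bg} and regarded the change as asymptotically negligible. For a common bandwidth,
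\begin{equation}\label{identity}
(1+h^2)\,\hat\theta^{EB}=\tilde\theta_h+h^2Y .
\end{equation}

For the weakest signals we need a much wider bandwidth at central observations. To limit the bias we smooth $\delta F/\sqrt{p\phi}$ instead of $F$. This is a variant of the parametric start of Hjort and Glad \cite{hg}. With $\kappa_\eta(x)=\eta^{-1}(1-|x|/\eta)_+$, let
\[
\check\theta_{\eta,i}=\sum_{j\ne i}\frac{\tfrac12Y_j\,\kappa_\eta(Y_j-Y_i)-\kappa_\eta'(Y_j-Y_i)}{p\sqrt{\phi(Y_i)\phi(Y_j)}},
\]
where $\kappa_\eta'$ is set to zero at the three corners. Put $\bar k=\lceil\log_2\tau\rceil$, $\eta_k=2^{-k}$ and $s_k=8^k\tau^{3/2}$. For $0\le k\le\bar k$, define
\[
\hat\theta^{(k)}_i=\begin{cases}
Y_i,& |Y_i|>\tau+1,\\
\check\theta_{\eta_k,i},& |Y_i|\le\tau-3\text{ and }k<\bar k,\\
\tilde\theta_{\eta_k/\tau,\,i},&\text{otherwise.}
\end{cases}
\]

\subsection{Two discriminant rules}

The first rule aims at the largest separation:
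\[
\hat\theta^{\rm eff}=\hat\theta^{(\hat k)},\qquad \hat k=\max\{k\le\bar k:\|\hat\theta^{(k)}\|\ge s_k\},
\]
with $\hat k=0$ if the set is empty. The second aims at vanishing error for the weakest signals. When the estimated signal is small it uses fixed weights, which resemble the standardization in higher criticism \cite{dj}. Let
\[
w(y)=\frac{\sign(y)}{\{1+p\bar\Phi(|y|)\}^{1/2}},\qquad
\hat\theta^{w}_i=w(Y_i)+\frac{\sign(\sum_jY_j)}{\sqrt p}.
\]
We set $\hat\theta^{\rm con}=\hat\theta^{(\bar k)}$ if $\|\hat\theta^{(\bar k)}\|\ge\tau^4$, and $\hat\theta^{\rm con}=\hat\theta^w$ otherwise. Neither rule uses any knowledge of $\theta$.

\section{Asymptotic results for the $f$-modeling rules}\label{sec:results}

Below, $\theta=\theta^{(p)}\in\R^p$ is an arbitrary sequence and $S=S(\theta)$.

\begin{theorem}\label{main}
The following statements hold as $p\to\infty$.
\begin{enumerate}
\item[(i)] If $S/(\log p)^{1/2}\to\infty$, then $V(\hat\theta^{\rm con})\pto\infty$.
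\item[(ii)] If $S/(\log p)^{3/4}\to\infty$, then $V(\hat\theta^{\rm eff})/S\pto1$. Under the same condition, every sequence of equivariant rules, even one designed with knowledge of $\theta$, has $V\le S\{1+o_p(1)\}$.
\item[(iii)] For each $K>0$ there is $c>0$ such that, for every sequence of rules, some sequence $\theta$ with $S\ge K(\log p)^{1/2}$ has $\liminf P(|V|\le1)\ge c$.
\item[(iv)] For each $K>0$ there is $c>0$ such that, for every sequence of rules, some sequence $\theta$ with $S\ge K(\log p)^{3/4}$ has $P\{V\le(1-c)S\}\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

Since the sequences are arbitrary, the theorem describes uniform performance over the class $\{\theta\in\R^p:S(\theta)\ge r_p\}$. Vanishing error is attainable on this class if and only if $r_p/(\log p)^{1/2}\to\infty$. The separation $S\{1+o_p(1)\}$ is attainable on it if and only if $r_p/(\log p)^{3/4}\to\infty$. For $n_1=n_2$, part (ii) and \eqref{error} show that the conditional error of $\hat\theta^{\rm eff}$ is
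\[
\exp\Big[-\frac{S^2}{2(n+1)}\{1+o_p(1)\}\Big],
\]
and that no equivariant rule has a larger exponent.

We now turn to the setting of \cite{kpp,pbp}. Up to an immaterial sign,
\begin{equation}\label{twopoint}
\theta=(t,\dots,t,0,\dots,0)^\top\text{ has $l=[p^a]$ nonzero entries},\qquad t=a_np^b,
\end{equation}
where $0<a<1$ and $b\in\R$. Let $\mathcal R_{SM}$, $\mathcal R_{NPEB}$ and $\mathcal R_{corr}$ be the sets of such $(a,b)$ for which $V\pto\infty$ under the rules $Y$, $\hat\theta^{EB}$ and $\tilde\theta_h$, with $h=1/\sqrt{\log p}$. Put
\[
\mathcal R_*=\{b>0\}\cup\{a+b>1/2\}.
\]

\begin{theorem}\label{regions}
Under \eqref{twopoint},
\[
\mathcal R_{corr}=\mathcal R_*,\qquad
\mathcal R_{SM}=\{a+2b>1/2\},\qquad
\mathcal R_{NPEB}=\mathcal R_{SM}\cup\{a+2b=1/2,\ b>0\}.
\]
On $\mathcal R_*$, $S$ grows like a positive power of $p$ and $V(\tilde\theta_h)/S\pto1$. Outside $\mathcal R_*$, every sequence of equivariant rules has $V=O_p(1)$.
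\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:regions}.
\end{proof}

Theorem~1 of \cite{kpp} asserts that $\mathcal R_{NPEB}\supset\mathcal A\cup\mathcal C\cup\mathcal D$, where
\begin{gather*}
\mathcal A=\{0\le a+2b\le\tfrac12,\ -\tfrac14<b<0\},\qquad
\mathcal C=\{a+2b\le\tfrac12,\ b>0\},\\
\mathcal D=\{a+2b\ge\tfrac12,\ -\tfrac14<b<0\}.
\end{gather*}
By Theorem \ref{regions}, the assertion fails on $\mathcal A$ and on the interior of $\mathcal C$. At some points of $\mathcal A$, such as $(0.3,-0.1)$, no equivariant rule succeeds.

The discrepancy can be seen in Step~2 of the proof in \cite{kpp}. That step uses equation (45) of \cite{bg} to place $\hat\theta^{EB}$ within squared distance $o(p^\epsilon)$ of a posterior mean vector. At $\theta=0$ that vector is zero, whereas \eqref{identity} and Lemma \ref{kernel} give $\|\hat\theta^{EB}\|^2=\{1+o_p(1)\}p/(\log p)^2$.

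Removing the term $h^2Y$ repairs the rule. The region $\mathcal R_{corr}$ contains $\mathcal C$, $\mathcal D$, every attainable point of $\mathcal A$, and the triangle $\{a+b>1/2,\ b\le-1/4\}$. It also contains the region of the NPMLE rule, because that rule is equivariant.

\section{Concluding Remarks}\label{sec:end}

Above the threshold $(\log p)^{3/4}$, a kernel method attains the optimal separation for every mean vector, so $g$-modeling has no first order advantage there. Between $(\log p)^{1/2}$ and $(\log p)^{3/4}$ the error can still be made to vanish, but the oracle direction cannot be learned uniformly. Below $(\log p)^{1/2}$ particular mean vectors may still be classified well, although the value of $S$ alone no longer guarantees it.

The optimality statements concern linear rules whose direction is a function of $Y$. Classifiers that are nonlinear in the new observation can do better for some sparse signals \cite{ipt}. The constants in our rules were chosen to simplify the proofs, and we make no claim about small $p$. The effect of estimating $\Sigma$ remains open.

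\begin{thebibliography}{99}\small
\bibitem{blm} Boucheron, S., Lugosi, G., and Massart, P. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bg} Brown, L. D., and Greenshtein, E. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \emph{Ann. Statist. 37} (2009), 1685--1704.
\bibitem{dz} Dicker, L. H., and Zhao, S. D. High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. \emph{Biometrika 103} (2016), 21--34.
\bibitem{dj} Donoho, D., and Jin, J. Feature selection by higher criticism thresholding: optimal phase diagram. arXiv:0812.2263.
\bibitem{efron} Efron, B. Two modeling strategies for empirical Bayes estimation. \emph{Statist. Sci. 29} (2014), 285--301.
\bibitem{fan} Fan, J., and Fan, Y. High-dimensional classification using features annealed independence rules. \emph{Ann. Statist. 36} (2008), 2605--2637.
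\bibitem{gp} Greenshtein, E., and Park, J. Application of non parametric empirical Bayes estimation to high dimensional classification. \emph{J. Mach. Learn. Res. 10} (2009), 1687--1704.
\bibitem{gr} Greenshtein, E., and Ritov, Y. Asymptotic efficiency of simple decisions for the compound decision problem. In \emph{Optimality: The Third Erich L. Lehmann Symposium}. IMS, 2009, 266--275.
\bibitem{gsv} Guo, D., Shamai, S., and Verd\'u, S. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory 51} (2005), 1261--1282.
\bibitem{gwsv} Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory 57} (2011), 2371--2385.
\bibitem{hnw} Han, Y., and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{hnsw} Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint, 2025.
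\bibitem{hg} Hjort, N. L., and Glad, I. K. Nonparametric density estimation with a parametric start. \emph{Ann. Statist. 23} (1995), 882--904.
\bibitem{hoef} Hoeffding, W. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc. 58} (1963), 13--30.
\bibitem{ing} Ingster, Yu. I. Adaptive detection of a signal of growing dimension, I. \emph{Math. Methods Statist. 10} (2001), 395--421.
\bibitem{ipt} Ingster, Yu. I., Pouet, C., and Tsybakov, A. B. Sparse classification boundaries. arXiv:0903.4807.
\bibitem{jz} Jiang, W., and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist. 37} (2009), 1647--1684.
\bibitem{kpp} Kim, J., Park, J., and Park, H. High dimensional discriminant rules with shrinkage estimators of the covariance matrix and mean vector. arXiv:2211.15063.
\bibitem{lh} Liang, Y., and Han, Y. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
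\bibitem{ol} Ouyang, Y., and Liang, F. An empirical Bayes approach for high dimensional classification. arXiv:1702.05056.
\bibitem{pbp} Park, H., Baek, S., and Park, J. High-dimensional linear discriminant analysis using nonparametric methods. \emph{J. Multivariate Anal. 188} (2022), 104836.
\bibitem{stam} Stam, A. J. Distance between sampling with and without replacement. \emph{Statist. Neerlandica 32} (1978), 81--91.
\end{thebibliography}

\appendix

\section{Lemmas for Theorems 1 and 2}

In this appendix $C$ and $c$ are positive absolute constants, and $p$ exceeds an absolute constant. Write $\phi_i(y)=\phi(y-\theta_i)$. Let $\vartheta$ be a uniformly chosen coordinate of $\theta$, and let $Y_0=\vartheta+Z_0$ with $Z_0$ an independent standard normal variable. Then $Y_0$ has density $f=F/p$, and
\[
\delta(y)=E(\vartheta\mid Y_0=y),\qquad \delta'(y)=\Var(\vartheta\mid Y_0=y).
\]
Define $F_\nu$ and $\delta_\nu$ by the sums in \eqref{S}, with $\phi$ replaced by the $N(0,\nu)$ density. Put
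\[
J=\int(\delta')^2F,\qquad N=\int_{|y|>\tau}F,\qquad \psi=\Big(\frac F{p\phi}\Big)^{1/2},\qquad B=[1-\tau,\tau-1].
\]

\begin{lemma}\label{oracle}
For every $\theta\in\R^p$ the following hold.
\begin{enumerate}
\item[(a)] For all $y$, $i$ and $\nu\ge1$, $\{\delta_\nu(y)-y\}^2\le\nu\tau^2+(y-\theta_i)^2$ and $\delta'(y)\le\tau^2+(y-\theta_i)^2$.
\item[(b)] $J\le C(\tau^2S^2+1)$.
\item[(c)] $F(y)\le2p\phi(y)+S^2/|y|$ and $N\le1+5S^2/\tau^2$. Moreover,
\[
\int_{|y|>\tau+1}(y-\delta)^2F\le CN,\qquad \int_{|y|>\tau}y^2F\le C(\tau^2+S^2).
\]
\item[(d)] $E(\|\delta(Y)\|-S)^2\le C\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use Jensen's inequality, as in \cite{jz}. Under noise variance $\nu$, the posterior mean of $e^{(\vartheta-y)^2/(2\nu)}$ equals $p/\sum_je^{-(y-\theta_j)^2/(2\nu)}\le pe^{(y-\theta_i)^2/(2\nu)}$. Hence the posterior mean of $(\vartheta-y)^2$ is at most $\nu\tau^2+(y-\theta_i)^2$. Both bounds follow.

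(b) Gaussian integration by parts in $Z_0$ gives
\[
E\big[Z_0\,\delta(Y_0)\{\vartheta-\delta(Y_0)\}^2\big]=E\,\delta'(Y_0)^2=J/p .
\]
The event $|Z_0|\le2\tau$ contributes at most $2\tau E\{|\delta(Y_0)|\delta'(Y_0)\}\le2\tau S\sqrt J/p$ to the left side. Its complement has probability at most $p^{-4}$. Since $\vartheta-\delta(Y_0)=E(Z_0\mid Y_0)-Z_0$ has bounded moments, H\"older's inequality bounds the contribution of the complement by $C(S/\sqrt p)p^{-1}$. Thus $J\le2\tau S\sqrt J+CS$, which gives (b).

(c) We have $\psi'=\delta\psi/2$, so $S^2=4p\int(\psi')^2\phi$. Also $\phi(y)\int_0^{|y|}1/\phi\le\min(|y|,2/|y|)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{psi}
\{\psi(y)-\psi(0)\}^2\le\frac{S^2\min(|y|,2/|y|)}{4p\phi(y)} .
\end{equation}
As $\psi(0)\le1$, the bound on $F$ follows. Integrating $yF=\delta F-F'$ over each tail gives
\[
\tau N\le F(\tau)+F(-\tau)+S\sqrt N\le2+\frac{2S^2}\tau+\frac{\tau N}2+\frac{S^2}{2\tau},
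\]
which bounds $N$. Next, $(y-\delta)^2F\le\sum_i(y-\theta_i)^2\phi_i$ by Jensen's inequality, and $E\{Z_0^2\one(Z_0>x+1)\}\le C\bar\Phi(x)$ for all real $x$. These give the third bound. For the last one, use $|y|\le\tau+1$ on $\tau<|y|\le\tau+1$, and $y^2\le2\delta^2+2(y-\delta)^2$ beyond.

(d) Let $X=\delta(Y)$ and let $X'$ be an independent copy. By convexity, replacing $X_i$ by $X_i'$ lowers $\|X\|$ by at most $|X_i||X_i-X_i'|/\|X\|$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} bounds the variance by the expected sum of the squared decreases. Hence
\[
\Var\|X\|\le E\max_i(X_i-X_i')^2\le C\tau^2,
\]
because $|X_i-\theta_i|\le\tau+2|Z_i|$ by (a). Finally, $(S-E\|X\|)^2\le S^2-(E\|X\|)^2=\Var\|X\|$.
\end{proof}

\begin{lemma}\label{weak}
Suppose that $S\le\tau^5$, and let $g=\delta F/\sqrt{p\phi}$. Then
\[
\sup_B\Big|\frac F{p\phi}-1\Big|\le e^{-\tau/3},\quad
\int_{B^c}(F+p\phi)\le Ce^\tau,\quad
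|\delta(0)|\le\frac{CS}{\sqrt p},\quad
\int_{|y|\le\tau-2}(g')^2\le CS^2 .
\]
\end{lemma}

\begin{proof}
The second bound follows from Lemma \ref{oracle}(c). It implies $\int_B\psi^2\phi/\int_B\phi=1+O(e^\tau/p)$, so $\psi=1+O(e^\tau/p)$ at some point of $B$. On $B$ we have $p\phi\ge ce^\tau$, so by \eqref{psi} the oscillation of $\psi$ there is at most $CSe^{-\tau/2}$. This proves the first bound, and hence $\int_Bg^2\le2S^2$.

Write $g=r\sqrt{\phi/p}$, where $r(y)=\sum_i\theta_ie^{\theta_iy-\theta_i^2/2}$. Since $r$ is nondecreasing, $|r|\ge|r(0)|$ on $[0,1]$ or on $[-1,0]$. Therefore $r(0)^2/p\le CS^2$, which gives the third bound.

For the last bound, write
\[
g(y)=r(0)\sqrt{\phi(y)/p}+y\,q(y),\qquad q(y)=\sqrt{\phi(y)/p}\int_0^1r'(sy)\,ds .
\]
The function $q$ is a nonnegative mixture of functions $e_x(y)=e^{-(y-x)^2/4}$, and these satisfy
\[
e_x(y+d)+e_x(y-d)=2e^{-d^2/4}\cosh\{d(y-x)/2\}\,e_x(y).
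\]
It follows that $q(y)\le C\{q(y+2)+q(y-2)\}$ and $|q'(y)|\le C\{q(y+1)+q(y-1)\}$. We already know that $\int_By^2q^2\le CS^2$. The first inequality, used for $|y|\le1$, improves this to $\int_B(1+y^2)q^2\le CS^2$. The second then gives $\int_{|y|\le\tau-2}(q+yq')^2\le CS^2$. The derivative of $r(0)\sqrt{\phi/p}$ has squared norm at most $CS^2$ as well.
\end{proof}

Let $\Theta$ be a uniformly random permutation of $\theta$, independent of $Z$. Let $H(\theta)$ be the Kullback--Leibler divergence of the law of $\Theta+Z$ from the product $f^{\otimes p}$ of its marginals.

\begin{lemma}\label{entropy}
For every $\theta\in\R^p$, $H(\theta)\le C(\tau+S/\sqrt\tau)$.
\end{lemma}

\begin{proof}
We reveal the permutation one position at a time, in the manner of Stam \cite{stam}. Let $f_m$ be the average of $\phi_i$ over a uniformly random subset of $m$ indices. The chain rule and convexity of the divergence give
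\[
H(\theta)\le\sum_{m=1}^p\int E\{f_m\log(f_m/f)\}.
\]
Put $v=\sum_i(\phi_i-f)^2/F=\sum_i\phi_i^2/F-f$, so that $v\le\min(1,F)$. Since $Ef_m=f$, the $m$th integrand is at most $\Var(f_m)/f\le v/m$. Since $f_m\le pf/m$, it is also at most $f\log(p/m)$. Use the first bound for $m>pv/F$ and the second for the remaining $m$. Each of the two sums is at most $v\log(eF/v)$. Hence
\[
H(\theta)\le2\int v\log(eF/v),\qquad
v\log(eF/v)\le\min\big\{2\sqrt F,\ \sqrt v\,(2+\log_+F)\big\}.
\]

By the Cauchy--Schwarz inequality and Lemma \ref{oracle}(c),
\[
\int_{|y|>\tau}\sqrt F\le\Big(\frac2\tau\int_{|y|>\tau}y^2F\Big)^{1/2}\le\frac{C(\tau+S)}{\sqrt\tau}.
\]
As $F\le p$, the interval $[-\tau,\tau]$ contributes at most $C\tau^3$. This proves the lemma when $S>\tau^5$.

Now let $S\le\tau^5$. On $\tau-1\le|y|\le\tau$ we have $\log_+F\le C\tau$, so this set contributes at most $C\tau$. Since $\phi$ is $1$-Lipschitz,
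\[
v(y)=E\{\phi(y-\vartheta)\mid Y_0=y\}-f(y)\le|\delta(y)|+\sqrt{\delta'(y)}+|\phi(y)-f(y)| .
\]
On $B$ we have $F\ge ce^\tau$, so $\int_B\{\delta^2+(\delta')^2\}\le Ce^{-\tau}(S^2+J)$. By H\"older's inequality and Lemmas \ref{oracle}(b) and \ref{weak}, $\int_B\sqrt v\le e^{-c\tau}$. Thus $B$ contributes at most $C\tau^2e^{-c\tau}$.
\end{proof}

The next lemma shows that the separation of an equivariant rule is governed by its angle with $\delta(Y)$.

\begin{lemma}\label{angle}
Let $\bar S=\max(S,\tau^{3/2})$. For every $\theta$ and every equivariant rule,
\[
E\{V-\delta(Y)^\top u\}^2\le C\bar S^{3/2}\tau^{3/4}.
\]
Consequently $V=O_p(\bar S)$. If $S/\tau^{3/2}\to\infty$, then $V\le S\{1+o_p(1)\}$, and $V/S\pto1$ whenever $\|\hat\theta-\delta(Y)\|=o_p(S)$.
\end{lemma}

\begin{proof}
Let $X_s=s\Theta+W_s$, where $W$ is an independent standard Brownian motion in $\R^p$. By equivariance, the expectation to be bounded equals $E[\{\Theta-\delta(X_1)\}^\top u]^2$ with $u=u(X_1)$. Put
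\[
m_s=E(\Theta\mid X_s),\qquad Q_*(s)=E\|m_s\|^2,\qquad
Q(s)=\sum_iE\{E(\Theta_i\mid X_{s,i})^2\}=\frac{S(\sqrt s\,\theta)^2}s .
\]
The variable $X_s$ is sufficient for the path up to time $s$. So $Q$ and $Q_*$ are nondecreasing, and $Q\le Q_*$.

We use two identities for a Gaussian channel with signal to noise ratio $s$. The derivative in $s$ of the mutual information is half the minimum mean squared error \cite{gsv}. For a scalar input, the derivative of that error is minus the expected squared posterior variance \cite{gwsv}. Since $\sum_iI(\Theta_i;X_{s,i})-I(\Theta;X_s)=H(\sqrt s\,\theta)$, they give
\[
\int_0^s(Q_*-Q)=2H(\sqrt s\,\theta),\qquad Q'(s)=J(\sqrt s\,\theta)/s^2 .
\]
Let $0<\gamma\le\tau^{-2}$. Lemma \ref{oracle}(b) gives $Q'\le C(\tau^2Q+1)$ for $s\ge1$. By Gronwall's inequality, $Q(1+2\gamma)\le S^2+C\gamma\tau^2\bar S^2$. Lemma \ref{entropy} then yields $H(\sqrt{1+2\gamma}\,\theta)\le C\bar S/\sqrt\tau$. Therefore
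\begin{equation}\label{Qstar}
Q_*(1+\gamma)\le\frac1\gamma\int_{1+\gamma}^{1+2\gamma}Q_*\le S^2+C\gamma\tau^2\bar S^2+\frac{C\bar S}{\gamma\sqrt\tau}.
\end{equation}

We have $E\,m_{1+\gamma}^\top\delta(X_1)=E\,\Theta^\top\delta(X_1)=S^2$, and so
\[
E\|m_{1+\gamma}-\delta(X_1)\|^2=Q_*(1+\gamma)-S^2 .
\]
The statistic $u^\top(X_{1+\gamma}-X_1)/\gamma$ estimates $u^\top\Theta$ with mean squared error at most $1/\gamma$. The conditional mean $u^\top m_{1+\gamma}$ does at least as well. By orthogonality,
\[
E[\{\Theta-\delta(X_1)\}^\top u]^2\le1/\gamma+Q_*(1+\gamma)-S^2 .
\]
The inequality of the lemma follows from \eqref{Qstar} with $\gamma=\tau^{-5/4}\bar S^{-1/2}$. The consequences follow from Lemma \ref{oracle}(d).
\end{proof}

\begin{lemma}\label{kernel}
Let $0<h\le\sqrt2/\tau$ and $\nu=1+h^2$. For every $\theta$ and every Borel set $I$ of Lebesgue measure $|I|$,
\[
E\sum_i\{\tilde\theta_{h,i}-\delta_\nu(Y_i)\}^2\one(Y_i\in I)\le C\Big(\frac{|I|}{h^3}+1\Big),\qquad
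E\|\delta_\nu(Y)-\delta(Y)\|^2\le Ch^2(J+1).
\]
\end{lemma}

\begin{proof}
Fix $y$ and put
\[
d=\delta_\nu(y)-y,\qquad K_j=e^{-(Y_j-y)^2/(2h^2)},\qquad \xi_j=K_j\{\nu(Y_j-y)/h^2-d\}.
\]
Gaussian convolution gives $E\{K_j\nu(Y_j-y)/h^2\}=(\theta_j-y)EK_j$. Using also $F\le\sqrt\nu F_\nu$, we get
\[
\sum_jE\xi_j=0,\qquad \lambda:=\sum_jEK_j=\sqrt{2\pi}\,hF_\nu(y)\ge hF(y).
\]
Given $Y_i=y$,
\[
\tilde\theta_{h,i}-\delta_\nu(y)=\frac{-d+\sum_{j\ne i}\xi_j}{1+\sum_{j\ne i}K_j}.
\]
With $\Lambda=2/h+|d|$ we have $|\xi_j|\le\Lambda K_j^{1/2}$. So the numerator has mean at most $2\Lambda$ in absolute value, and fourth moment at most $C\Lambda^4(1+\lambda)^2$. The sum in the denominator has independent terms in $[0,1]$ and mean $\lambda'\ge\lambda-1$. By Chernoff's bound it is below $\lambda'/2$ with probability at most $e^{-\lambda'/8}$. Hence the denominator has inverse fourth moment at most $C(1+\lambda)^{-4}$.

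By the Cauchy--Schwarz inequality and Lemma \ref{oracle}(a), the conditional mean square is at most
\[
\frac{C\Lambda^2}{1+\lambda}\le\frac C{h^3F(y)}+C(y-\theta_i)^2\one(|y-\theta_i|>2\tau).
\]
Multiplying by $\phi_i(y)$, integrating over $I$ and summing over $i$ proves the first bound.

For the second bound, note that $\delta_\nu(y)$ is the average of $\delta(x)$ under the density $h^{-1}\phi\{(y-x)/h\}F(x)/F_\nu(y)$. Jensen's inequality and $F\le\sqrt\nu F_\nu$ give
\begin{align*}
\int(\delta_\nu-\delta)^2F&\le\sqrt\nu\sum_iE\{\delta(Y_i+hZ_0)-\delta(Y_i)\}^2\\
&\le\sqrt\nu\,h^2\int_0^1\sum_iE\{Z_0^2\,\delta'(Y_i+shZ_0)^2\}\,ds,
\end{align*}
where $Z_0$ is independent of $Y$. The variable $U=Z_i+shZ_0$ has density at most $\phi(x)e^{h^2x^2/2}$, and $E(Z_0^2\mid U)\le1+h^2U^2$. So the events $|U|\le2\tau$ contribute at most $CJ$ to the last sum. By Lemma \ref{oracle}(a) and $\Var U\le2$, their complements contribute at most $pE\{(1+U^2)(\tau^2+U^2)^2\one(|U|>2\tau)\}\le C$.
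\end{proof}

\begin{lemma}\label{risk}
If $k=\bar k$, or if $S\le\tau^5$ and $0\le k\le\bar k$, then
\[
E\|\hat\theta^{(k)}-\delta(Y)\|^2\le C\eta_k^2(S^2+s_k^2).
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$. Then $\eta\ge1/(2\tau)$, and the asserted bound is $C(\eta^2S^2+\tau^3/\eta^4)$. By Lemma \ref{oracle}(c), the coordinates with $|Y_i|>\tau+1$ contribute at most $C(1+S^2/\tau^2)$.

The estimator $\tilde\theta_{\eta/\tau}$ is used on a set $I$ with $|I|=8$ if $k<\bar k$, and with $|I|\le4\tau\le4/\eta$ if $k=\bar k$. By Lemmas \ref{kernel} and \ref{oracle}(b), these coordinates contribute at most $C(\tau^3/\eta^4+\eta^2S^2)$.

It remains to treat $\check\theta_\eta$ when $S\le\tau^5$. For $|y|\le\tau-3$, let
\[
L_y(x)=\frac{\kappa_\eta(x-y)}{\sqrt{p\phi(x)}},\qquad \zeta_j=Y_jL_y(Y_j)-L_y'(Y_j).
\]
Given $Y_i=y$, we have $\check\theta_{\eta,i}=\sum_{j\ne i}\zeta_j/\sqrt{p\phi(y)}$. Gaussian integration by parts gives $E\zeta_j=\theta_jEL_y(Y_j)$, so $\sum_jE\zeta_j=(\kappa_\eta*g)(y)$. Also
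\[
|\zeta_j|\le C\tau\eta^{-2}\,\one(|Y_j-y|\le\eta)/\sqrt{p\phi(Y_j)}.
\]
Since $F\le2p\phi$ on $B$,
\[
E\Big\{\sum_{j\ne i}\zeta_j-(\kappa_\eta*g)(y)\Big\}^2\le\sum_jE\zeta_j^2\le C\tau^2/\eta^3 .
\]
These coordinates therefore contribute at most
\[
C\int_{|y|\le\tau-3}\Big\{\frac{\tau^2}{\eta^3}+(\kappa_\eta*g-g)^2+g^2\Big(1-\frac{p\phi}F\Big)^2\Big\}.
\]
The middle term integrates to at most $\eta^2\int_{|y|\le\tau-2}(g')^2$. By Lemma \ref{weak}, the total is at most $C(\tau^3/\eta^3+\eta^2S^2+e^{-2\tau/3}S^2)$.
\end{proof}

\section{Proof of Theorem 1}\label{app:main}

We prove the four parts as four claims.

\subsection*{Claim I: $V(\hat\theta^{\rm con})\pto\infty$ if $S/\tau\to\infty$}

By Lemma \ref{risk}, $\|\hat\theta^{(\bar k)}-\delta(Y)\|=O_p(S/\tau+\tau^{7/2})$. Hence $\|\hat\theta^{(\bar k)}\|=S+o_p(S+\tau^4)$. With probability tending to one, the rule selects $\hat\theta^{(\bar k)}$ if $S>2\tau^4$, and selects $\hat\theta^w$ if $S<\tau^4/2$. If $S\ge\tau^4/2$, Lemma \ref{angle} gives $V(\hat\theta^{(\bar k)})/S\pto1$.

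Passing to subsequences, it remains to show that $V(\hat\theta^w)\pto\infty$ when $S/\tau\to\infty$ and $S\le2\tau^4$. Lemma \ref{weak} applies in this case. Put
\[
\bar\theta=\frac1p\sum_i\theta_i,\qquad M=E\,\theta^\top w(Y)=\int\delta wF .
\]
Since $w$ is odd and increasing, each term $\theta_iEw(Y_i)$ of $M$ is nonnegative.

\medskip\noindent\textit{Step 1: the denominator is $o_p(S)$.}
We have $\int w^2p\phi=2\log(1+p/2)\le\tau^2$. Use $F\le2p\phi$ on $B$, and use Lemma \ref{oracle}(c) with $|w|\le1$ outside $B$. This gives
\[
\int w^2F\le C(\tau^2+S^2/\tau)=o(S^2).
\]
Hence $\|\hat\theta^w\|\le\|w(Y)\|+1=o_p(S)$.

\medskip\noindent\textit{Step 2: $M+\sqrt p\,|\bar\theta|\ge cS$.}
Let $A(x)=\int_x^\infty F$. By Lemma \ref{weak} at $y=0$, $p^{-1}\sum_i(1-e^{-\theta_i^2/2})\le e^{-\tau/3}$. So at least half of the means satisfy $|\theta_i|\le1/\tau$. Thus
\[
A(x)\ge\tfrac p2\bar\Phi(x+1/\tau)\ge cp\bar\Phi(x)\qquad(0\le x\le\tau),
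\]
while $p\bar\Phi(x)\le1$ for $x>\tau$. It follows that $\sqrt{A(x)}\le Cw(x)A(x)$ whenever $x>0$ and $A(x)\ge1/2$.

If $A(x)<1/2$, then $x>\theta_{\max}=\max_i\theta_i$. By Lemma \ref{oracle}(a), $\int_{\theta_{\max}}^\infty\delta'\le\theta_{\max}-\delta(\theta_{\max})\le\tau$. Minkowski's inequality, followed by Fubini's theorem and the monotonicity of $w$, now gives
\[
\Big[\int_0^\infty\{\delta-\delta(0)\}^2F\Big]^{1/2}\le\int_0^\infty\sqrt A\,\delta'
\le\tau+C\int_0^\infty wA\delta'\le\tau+C\int_0^\infty\{\delta-\delta(0)\}wF .
\]
The same bound holds on the negative half-line. Since $\int\delta F=p\bar\theta$, we have $S^2\le p\bar\theta^2+\int\{\delta-\delta(0)\}^2F$. Therefore
\[
S\le\sqrt p\,|\bar\theta|+2\tau+C\Big\{M-\delta(0)\int wF\Big\}.
\]
As $\int w\phi=0$, Lemma \ref{weak} gives $|\int wF|\le e^{-\tau/3}\tau\sqrt p+Ce^\tau=o(\sqrt p)$. Hence $\delta(0)\int wF=o(S)$, and the step is proved.

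\medskip\noindent\textit{Step 3: the numerator is at least $cS-o_p(S)$.}
We bound $\sum_i\theta_i^2\Var w(Y_i)$ in three parts. The indices with $|\theta_i|\le1$ contribute $o(S^2)$ by Step~1.

For $x\ge1$ and $y\ge0$ we have $\phi(y+x)\le e^{-1/2}\phi(y)$. So the negative and positive parts of $w$ satisfy
\[
Ew_-(x+Z_0)\le e^{-1/2}Ew_+(Z_0)\le e^{-1/2}Ew_+(x+Z_0).
\]
It follows that $Ew(Y_i)^2\le E|w(Y_i)|\le C|Ew(Y_i)|$ when $|\theta_i|\ge1$. The indices with $1<|\theta_i|\le4\tau$ thus contribute at most $C\tau M$.

For $|\theta_i|>4\tau$, the inequality $1-|w(y)|\le p\bar\Phi(|y|)$ gives $E\{w(Y_i)-\sign\theta_i\}^2\le(p+4)\bar\Phi(|\theta_i|/2)$. These indices contribute $o(1)$ in total.

By Chebyshev's inequality and $\tau=o(S)$,
\[
\theta^\top w(Y)\ge M-O_p(\sqrt{\tau M})-o_p(S)\ge M/2-o_p(S).
\]
Also $\sign(\sum_jY_j)\sqrt p\,\bar\theta\ge\sqrt p\,|\bar\theta|-2|\sum_jZ_j|/\sqrt p$. By Step~2, $\theta^\top\hat\theta^w\ge cS-o_p(S)$. Together with Step~1 this proves the claim.

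\subsection*{Claim II: $\hat\theta^{\rm eff}$ is optimal if $S/\tau^{3/2}\to\infty$}

By Lemma \ref{angle}, it suffices to show that $\|\hat\theta^{\rm eff}-\delta(Y)\|=o_p(S)$. Let $k_0$ be the largest $k\le\bar k$ with $s_k\le S/2$. Then $k_0\to\infty$. If $k_0<\bar k$, then $S<2s_{\bar k}\le16\tau^{9/2}\le\tau^5$. So Lemma \ref{risk} applies to every $k$ with $k_0\le k\le\bar k$.

By Markov's inequality, with probability at least $1-C\sum_{k\ge k_0}\eta_k\to1$,
\[
\|\hat\theta^{(k)}-\delta(Y)\|\le\eta_k^{1/2}(S+s_k)\qquad\text{for all }k_0\le k\le\bar k .
\]
By Lemma \ref{oracle}(d) we may also assume that $3S/4\le\|\delta(Y)\|\le2S$. Then $\|\hat\theta^{(k_0)}\|\ge S/2\ge s_{k_0}$ for large $p$, so $\hat k\ge k_0$. Moreover,
\[
s_{\hat k}\le\|\hat\theta^{(\hat k)}\|\le2S+\eta_{k_0}^{1/2}(S+s_{\hat k}),
\]
so $s_{\hat k}\le3S$ for large $p$. Hence $\|\hat\theta^{\rm eff}-\delta(Y)\|\le4\eta_{k_0}^{1/2}S=o(S)$.

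\subsection*{Claim III: the threshold $(\log p)^{1/2}$ is sharp}

Let $\theta$ equal $\tau$ on a uniformly random set $I$ of fixed size $m$, and zero elsewhere. Then $N\ge m/2$. By Lemma \ref{oracle}(c), $S\ge K\tau$ if $m=m(K)$ is large enough. The event $\mathcal E=\{Y_i\le\tau-1\text{ for all }i\in I\}$ has probability $\Phi(-1)^m$.

Let $E_0$ denote expectation under $\theta=0$, and put $L(y)=e^{\tau y-\tau^2/2}\one(y\le\tau-1)$. Then $L\le pe^{-\tau}$ and $E_0L(Y_i)\le1$. Since $V^2\le m\tau^2\sum_{i\in I}u_i^2$ and $\|u\|\le1$,
\[
E(V^2\one_{\mathcal E})\le m\tau^2\binom pm^{-1}E_0\sum_{|I|=m}\sum_{i\in I}u_i^2\prod_{j\in I}L(Y_j)
\le m\tau^2pe^{-\tau}\binom p{m-1}\Big/\binom pm\to0 .
\]
So $P(|V|\le1)\ge\Phi(-1)^m-o(1)$ on average over $I$, and hence for some $I$.

\subsection*{Claim IV: the threshold $(\log p)^{3/4}$ is sharp}

We use about $\tau/16$ signal sizes, each at the edge of detectability. Grids of signal sizes are used in a similar way in adaptive detection \cite{ing}. Fix $L\ge1$. Let $T=\lfloor\tau/16\rfloor$ and $t_k=\tau/8+2k\le\tau/4$ for $1\le k\le T$. For $\omega\in\{0,1\}^T$, put
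\[
\lambda_k=L+\omega_k/8,\qquad \epsilon_k=\lambda_kp^{-1/2}e^{-t_k^2/2},\qquad
e_k(y)=p^{-1/2}e^{t_ky-t_k^2},\qquad x_\omega=(\lambda_kt_k)_{k\le T}.
\]
Let $G_\omega$ give mass $\epsilon_k$ to $t_k$ and the remaining mass to $0$. Draw $\omega$ uniformly, and then draw $\theta_1,\dots,\theta_p$ independently from $G_\omega$. Given $\omega$, each $Y_i$ has density
\[
f_\omega=\Big(1-\sum_k\epsilon_k+\sum_k\lambda_ke_k\Big)\phi .
\]
The matrix $\Gamma$ with entries $\Gamma_{kj}=p\int e_ke_j\phi=e^{-2(k-j)^2}$ has its eigenvalues in $[2/3,4/3]$, by diagonal dominance. In Steps 1 and 2, implied constants may depend on $L$.

\medskip\noindent\textit{Step 1: an almost orthogonal design.}
For $y\le\tau$ we have $e_k(y)\le e^{-(\tau/2-t_k)^2}\le p^{-1/8}$, and so $f_\omega/\phi=1+O(p^{-1/9})$. Since $p\epsilon_k\ge p^{7/16}$, the number of means equal to $t_k$ is $p\epsilon_k\{1+o_p(1)\}$, uniformly in $k$. The total number of nonzero means is $o_p(\sqrt p)$. As $p\bar\Phi(\tau)+\sqrt p\,\bar\Phi(3\tau/4)\to0$, we have $P(\max_iY_i\le\tau)\to1$.

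Let $\Psi$ be the $p\times T$ matrix with entries $e_k(Y_i)$. Given $\omega$, the sum $\sum_ie_k(Y_i)e_j(Y_i)\one(Y_i\le\tau)$ has mean
\[
\{1+O(p^{-1/9})\}\,\Gamma_{kj}\,\Phi(\tau-t_k-t_j)=\Gamma_{kj}+O(p^{-1/9})
\]
and variance $O(p^{-1/4})$. Hence $\Psi^\top\Psi-\Gamma\pto0$ in operator norm.

\medskip\noindent\textit{Step 2: the values of $S$ and $V$.}
Let $\sigma^2=E\,x_\omega^\top\Gamma x_\omega$. It lies between two absolute multiples of $L^2\tau^3$. Choose $L$ so that $\sigma\ge2K\tau^{3/2}$. Flipping one $\omega_k$ changes $x_\omega^\top\Gamma x_\omega$ by $O(\tau^2)$, so its variance is $O(\tau^5)$. By Step~1, $\|\Psi x_\omega\|/\sigma\pto1$.

The estimates in Step~1 also show that $\delta(Y_i)$ and $E(\theta_i\mid\omega,Y)$ both equal $(\Psi x_\omega)_i\{1+o_p(1)\}$, uniformly in $i$. Lemma \ref{oracle}(d), applied given $\theta$, yields $S/\sigma\pto1$. Given $(\omega,Y)$, the $\theta_i$ are independent, and their variances are $O(\tau^3p^{-1/8})$ when $\max_iY_i\le\tau$. So for any rule,
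\[
V=u^\top\Psi x_\omega+o_p(\sigma).
\]

\medskip\noindent\textit{Step 3: a large separation would reveal $\omega$.}
Let $\hat\omega$ minimize $\|\sigma u-\Psi x_{\omega'}\|$ over $\omega'\in\{0,1\}^T$. It is a function of $Y$. Outside an event of vanishing probability, $V>(1-c)S$ implies $\|\sigma u-\Psi x_\omega\|^2\le3c\sigma^2$, and then
\[
\tfrac12(\tau/64)^2\,\|\hat\omega-\omega\|_1\le\|\Psi(x_{\hat\omega}-x_\omega)\|^2\le12c\sigma^2 .
\]
For a small enough $c=c(L)$, this forces $\|\hat\omega-\omega\|_1\le T/4$.

That event is unlikely. Let $f_0$ be the density for $\omega=0$. Since $f_0\ge2\phi/3$,
\[
p\int\frac{(f_\omega-f_0)^2}{f_0}\le\frac32\cdot\frac{\omega^\top\Gamma\omega}{64}\le\frac T{32}.
\]
So the likelihood ratio of $f_\omega^{\otimes p}$ to $f_0^{\otimes p}$ has second moment at most $e^{T/32}$. If $Y\sim f_0^{\otimes p}$ independently of $\omega$, then $\|\hat\omega-\omega\|_1$ is binomial $(T,1/2)$, and it is at most $T/4$ with probability at most $e^{-T/8}$. By the Cauchy--Schwarz inequality, in our model
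\[
P(\|\hat\omega-\omega\|_1\le T/4)\le(e^{T/32}e^{-T/8})^{1/2}\to0 .
\]
Thus $P\{S\ge K\tau^{3/2},\ V\le(1-c)S\}\to1$ under the prior. The same then holds along some deterministic sequence $\theta$. This completes the proof of Theorem \ref{main}. \qed

\section{Proof of Theorem 2}\label{app:regions}

For the sample mean, $V(Y)=\{1+o_p(1)\}\|\theta\|^2/(\|\theta\|^2+p)^{1/2}+o_p(1)$, where $\|\theta\|^2\sim a_n^2p^{a+2b}$. This gives $\mathcal R_{SM}$.

For the kernel rules, $h=\sqrt2/\tau$ and $\nu=1+h^2$. With probability tending to one, $\max_i|Z_i|\le2\tau$. Lemma \ref{kernel} with $I=[-2\tau,2\tau]\cup[t-2\tau,t+2\tau]$ therefore gives
\begin{equation}\label{noise}
\|\tilde\theta_h-\delta_\nu(Y)\|=O_p(\tau^2).
\end{equation}

\subsection*{Claim I: the kernel rules for $b>0$}

Suppose that $\max_i|Z_i|\le2\tau$. For any noise variance in $[1,2]$, the posterior odds of the wrong value of $\theta_i$ are then at most $pe^{-(t^2-4t\tau)/4}$. So $\|\delta(Y)-\theta\|$ and $\|\delta_\nu(Y)-\theta\|$ are $o_p(1)$. By Lemma \ref{oracle}(d), $S\sim\|\theta\|$. By \eqref{noise}, $\|\tilde\theta_h-\theta\|=O_p(\tau^2)$, and hence $V(\tilde\theta_h)/S\pto1$.

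By \eqref{identity}, $\nu\hat\theta^{EB}$ is within distance $O_p(\tau^2)$ of $\nu\theta+h^2Z$. Therefore
\[
V(\hat\theta^{EB})=\{1+o_p(1)\}\frac{\|\theta\|^2}{\{\|\theta\|^2+p/(\log p)^2\}^{1/2}},
\]
which diverges if and only if $a+2b\ge1/2$.

\subsection*{Claim II: the kernel rules for $b\le0$}

Now $t$ is bounded. Since $F\ge(p-l)\phi$,
\[
\frac{l^2t^2}p\le S^2\le\frac{l^2t^2e^{t^2}}{p-l},
\]
so $S$ has exact order $p^{a+b-1/2}$. Also $\delta'=\delta(t-\delta)$, so $J\le t^2S^2$. Lemma \ref{kernel} and \eqref{noise} give $\|\tilde\theta_h-\delta(Y)\|=O_p(\tau^2+S/\tau)$. If $a+b>1/2$, Lemma \ref{angle} yields $V(\tilde\theta_h)/S\pto1$.

For every $a$, both $\|\tilde\theta_h\|$ and $V(\tilde\theta_h)$ are $O_p(S+\tau^2)$, the latter by Lemma \ref{angle}. Hence $\theta^\top\tilde\theta_h=O_p(S^2+\tau^4)$. Here $S^2=o(h^2\|\theta\|^2)$ and $S+\tau^4=o(h^2\sqrt p)$. By \eqref{identity},
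\[
V(\hat\theta^{EB})=\frac{h^2\theta^\top Y+\theta^\top\tilde\theta_h}{\|h^2Y+\tilde\theta_h\|}
=\{1+o_p(1)\}\frac{\|\theta\|^2}{\sqrt p}+o_p(1),
\]
which diverges if and only if $a+2b>1/2$.

\subsection*{Claim III: every equivariant rule fails outside $\mathcal R_*$}

Here $t$ and $l^2t^2/p$ are bounded. We use a second moment argument of the kind in \cite{ipt}. Let $\Theta$ be a uniformly random permutation of $\theta$. Given $\Theta$, let $Y$ and $Y'$ be independent $N_p(\Theta,I_p)$ vectors. By equivariance, the random permutation does not change the law of $V$.

The likelihood ratio of $(Y,Y')$ with respect to $N_{2p}(0,I_{2p})$ has second moment $Ee^{2t^2U}$, where $U$ is the overlap of two independent uniform subsets of size $l$. The mean of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable \cite[Theorem 4]{hoef}. So
\[
Ee^{2t^2U}\le\{1+(l/p)(e^{2t^2}-1)\}^l=O(1).
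\]
Under $N_{2p}(0,I_{2p})$, the statistic $u(Y)^\top Y'$ is $O_p(1)$. By the Cauchy--Schwarz inequality it is $O_p(1)$ in the present model too. In this model it equals $V+u(Y)^\top(Y'-\Theta)=V+O_p(1)$. Hence $V=O_p(1)$.

Claims I--III give all the assertions of Theorem \ref{regions}. \qed

\end{document}
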